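# A second retrieval state in very dense Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica symmetry breaking (RSB) is thought to matter less and less for retrieval as the order $P$ of a dense Hebbian network grows. We test this with no ansatz on the overlaps. We take the thermodynamic limit first and then let $P$ be even and large. The load lies within relative distance $O(1/\ln P)$ of the maximal storage, and the temperature ranges from the Nishimori value down to zero.

For the storage, we bound what any number of RSB steps can gain. In the Gaussian-noise model of Albanese, Alemanno, Alessandrelli and Barra, the exact zero-temperature capacity exceeds the replica symmetric (RS) one by a factor between $1+0.01/\ln P$ and $1+0.25/\ln P$.

For the landscape, the effect of RSB does not fade. The rescaled free energy around a memory converges to a variational problem for the viscous Burgers equation, which at zero temperature no finite number of RSB steps solves. We deduce that, in a strip of loads just below the zero-temperature RS capacity, a memory has at least *two* nested retrieval states separated by an extensive barrier. The outer one is absent from the RS limit. It makes arbitrarily many times more errors than the inner one when the load is close enough to that capacity. Both states also exist when all patterns are Boolean and self-interactions are removed.

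## Introduction

A Hebbian network of $N$ neurons interacting in groups of $P$ stores $K=\gamma N^{P-1}$ patterns [5, 12, 17]. Gardner's RS calculation [12] gives a simple picture of it. Each memory sits in one free-energy well, which disappears at a critical load $\gamma_{RS}\sim P/(4\ln P)$ in the normalization used below.

Albanese, Alemanno, Alessandrelli and Barra [1] studied this network under the RS and one-step (1-RSB) assumptions. They identified its noise with a $P$-spin glass, and found numerically that one step of breaking raises the capacity a little. As the effect shrinks with $P$, they suggested that RSB plays a minor role in very dense networks and stopped at the first step. The spin-glass phase lends support to this view, since there 1-RSB becomes exact as $P\to\infty$ [14].

We ask how far these results can be improved by removing the ansatz altogether. For large even $P$, near the maximal storage and at or below the Nishimori temperature, we prove the following.

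- **A scaling limit** (Theorem 1). The free energy at distance of order $N/(P\ln P)$ from a memory converges to an explicit variational formula. At zero temperature it needs infinitely many RSB steps (Proposition 2).
- **A second retrieval state** (Theorems 2 and 3). This is the main result. Just below $\gamma_{RS}$ the usual well is surrounded by another one, in which the memory is retrieved with many more errors.
- **A higher barrier** (Theorem 3). Below $\gamma_{RS}$ the memory is enclosed by a barrier of order at least $N(\ln P)^{-3/2}$, whereas the RS limit gives order $N(\ln P)^{-2}$.
- **The order of the gain in storage** (Theorem 4). In the model of [1] at zero temperature, RSB multiplies the capacity by $1+\Theta(1/\ln P)$.

The closest rigorous results on these networks are Newman's lower bounds on the capacity [17] and the study of the glass transition by Bovier and Niederhauser [7]. The instability of the RS solution is located in [2], and the free energy for $P=2$ has recently been determined in [3].

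The equivalent spin glass with a ferromagnetic bias was analysed by replica and cavity methods in [13, 22], and its equilibrium phase boundary is the subject of [19, 20]. El Alaoui [10] proves shattering in the Ising $P$-spin glass down to the scale considered here, at leading order in $P$. Bifurcations of metastable states were found with replicas in mixed spherical models [6]. We know of no earlier prediction or proof of the second retrieval state.

Section 1 defines the models and Section 2 gives the scaling limit. Section 3 constructs the second state and Section 4 treats the maximal storage. The longer proofs are in the appendices.

## 1. Generalities

Throughout, $P\ge4$ is even, $Z$ is a standard Gaussian variable and $\mathcal N$ is its distribution function. "With high probability" refers to $N\to\infty$ with everything else fixed. Our $\beta$ is the $\beta'$ of [1].

**Definition 1.** Fix a memory $\xi^1\in\{\pm1\}^N$ and let $m(\sigma)=N^{-1}\xi^1\cdot\sigma$. A configuration $\sigma\in\{\pm1\}^N$ has weight $e^{\beta\mathcal E(\sigma)}$, where $\mathcal E$ is one of the following.

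*Model G* is the one solved in [1]. Here $K=\lfloor\gamma N^{P-1}\rfloor$, the other patterns are independent standard Gaussian tensors of order $P/2$, and
$$\mathcal E(\sigma)=\frac N2m(\sigma)^P+\frac1{2N^{P-1}}\sum_{\mu=2}^K\Big[(\xi^\mu\cdot\sigma^{\otimes P/2})^2-N^{P/2}\Big].$$

*Model B* is the Boolean network of [12]. Here $K=\lfloor2\gamma N^{P-1}/P!\rfloor$, the other patterns are independent and uniform in $\{\pm1\}^N$, and
$$\mathcal E(\sigma)=\frac{P!}{2N^{P-1}}\sum_{\mu=1}^K\ \sum_{i_1<\dots<i_P}\xi^\mu_{i_1}\sigma_{i_1}\cdots\xi^\mu_{i_P}\sigma_{i_P}.$$

**Definition 2.** For $m\in(0,1)$, let $\Sigma(m)$ be the shell of configurations at Hamming distance $\lfloor N(1-m)/2\rfloor$ from $\xi^1$. Set
$$F_N(m)=\frac1{\beta N}\ln\sum_{\sigma\in\Sigma(m)}e^{\beta\mathcal E(\sigma)},$$
with $F_N(m)=N^{-1}\max_{\Sigma(m)}\mathcal E$ when $\beta=\infty$. Given $0<m_-<m_+<1$, there is a *retrieval state in* $(m_-,m_+)$ if, for some $m\in(m_-,m_+)$ and $\eta>0$, with high probability
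$$F_N(m)\ge\max\{F_N(m_-),F_N(m_+)\}+\eta .$$

**Remark 1.** With these signs, wells are local maxima of $F_N$. The two bounding shells have exponentially small weight relative to the band between them. At finite $\beta$, Glauber dynamics started from the Gibbs measure of the band therefore stays there for an exponentially long time. At $\beta=\infty$ the definition asks for an extensive energy barrier on both sides.

Let $\nu(q)=\gamma q^P/2$. For a nondecreasing step function $\zeta$ on $[0,1]$ with finite values in $[0,\beta]$, let $\Psi_\zeta$ solve the Parisi equation
$$\partial_q\Psi=-\tfrac12\nu''(q)\big(\partial_x^2\Psi+\zeta(q)(\partial_x\Psi)^2\big),\qquad\Psi(1,x)=\beta^{-1}\ln(2\cosh\beta x).$$
At $\beta=\infty$ the terminal condition is $|x|$. Define
$$F(m)=\frac{m^P}2+\inf_{h\in\mathbb R,\ \zeta}\Big\{\Psi_\zeta(0,h)-hm-\frac12\int_0^1q\,\nu''(q)\zeta(q)\,dq\Big\}.\tag{1}$$

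**Proposition 1.** *Let $\beta\in(0,\infty]$ and $m\in(0,1)$.*

1. *The infimum in (1) is unchanged if $\zeta$ is required to vanish on $[0,2m-1)$.*
2. *In Model G, $F_N(m)\to F(m)$ in probability.*
3. *In Model B, if $P$ is large and $m\ge1-1/P$, then $|F_N(m)-F(m)|\le2P^{-2}$ with high probability.*

The proof uses standard tools and is given in Appendix A. The RS assumption of [1] corresponds to $\zeta=\beta\mathbf 1_{[\bar q,1]}$. The 1-RSB assumption corresponds to a $\zeta$ with the three values $0,\beta\theta,\beta$.

**Definition 3.** The *critical window* is described by two parameters $c\in\mathbb R$ and $b\in[2,\infty]$, held fixed as $P\to\infty$:
$$R:=\frac P{4\gamma}=\ln P+\frac12\ln\frac{\ln P}\pi+c,\qquad\beta=\frac b{2\gamma}.\tag{2}$$
For $0<k<R/2$ we put
$$m_k=\tfrac12\Big[1+(1-2k/R)^{1/(P-1)}\Big],\qquad V_P(k)=4R^2\big(F(m_k)-\tfrac12\big).$$

A larger $c$ means a lighter load. The value $b=2$, that is $\beta\gamma=1$, is the Nishimori line. The shell $\Sigma(m_k)$ has a fraction $(1+o(1))k/(2P\ln P)$ of wrong neurons. We write
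$$c_0=1+\ln2=1.6931\ldots$$
Section 4 shows that the zero-temperature RS capacity $\gamma_{RS}$ corresponds to $c=c_0+o(1)$.

## 2. The large-$P$ limit: a Burgers PDE

**Definition 4.** A *profile* of length $k$ is a nonincreasing step function $\lambda$ on $[0,k]$ with finite values in $[0,b]$. Given a profile, let $\Phi$ solve
$$\partial_\tau\Phi=2\big(\Phi''-\lambda(\tau)\Phi'(1-\Phi')\big),\qquad\Phi(0,v)=b^{-1}\ln(1+e^{bv}),\tag{3}$$
where primes denote $\partial_v$, and $\Phi(0,v)=v_+$ if $b=\infty$. Set
$$J(\tau)=\int_{\mathbb R}e^{-v}\Phi(\tau,v)\,dv,\qquad\mathcal W_k(\lambda)=k\ln\frac{J(k)}{2k}+2\int_0^k(\lambda(\tau)-1)\,\tau\,d\tau,$$
and $W_b(k)=\inf_\lambda\mathcal W_k(\lambda)$.

On an interval where $\lambda=a>0$, the Cole–Hopf transform gives
$$e^{a\Phi(\tau+r,v)}=\mathbb E\,e^{a\Phi(\tau,\,v-2ar+2\sqrt rZ)}.\tag{4}$$
Where $\lambda=0$, (3) is the heat equation. Hence $\Phi$ is convex, its slope $u=\Phi'$ lies in $[0,1]$, and $\Phi(\tau,v)-\Phi(\tau,-v)=v$. The slope solves a viscous Burgers equation.

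By the maximum principle, $\Phi$ decreases with $\lambda$ and increases with the initial datum. This gives $W_b\le W_2$ and
$$v_+\le\Phi(\tau,v)\le\mathbb E\,\Phi(0,v+2\sqrt\tau Z),\qquad1\le J(\tau)\le J(0)e^{2\tau},\tag{5}$$
where $J(0)=(\pi/b)/\sin(\pi/b)$. By (5) and convexity, $\Phi$ and $u$ are $O(e^{2v})$ as $v\to-\infty$. We may thus integrate (3) by parts, obtaining
$$\frac{dJ}{d\tau}=2(1-\lambda)J+2\lambda S,\qquad S(\tau):=\int_{\mathbb R}e^{-v}u(\tau,v)^2\,dv.\tag{6}$$

**Theorem 1.** *Fix $c\in\mathbb R$ and $b\in[2,\infty]$. For every $k>0$,*
$$\lim_{P\to\infty}V_P(k)=V(k):=W_b(k)-(c-c_0)k.$$
*Moreover, uniformly for $1\le k\le\sqrt R$ and with $C=C(c)$,*
$$V_P(k)\le-(c-c_0-o(1))k+C+Ck^3/R.\tag{7}$$

The proof is in Appendix B. Since $J\ge1$ and $\lambda\ge0$, we always have
$$W_b(k)\ge-k\ln(2k)-k^2.\tag{8}$$
Upper bounds come from the two approximations used in [1].

### 2.1 RS approximation

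Take $\lambda=b$ on $[0,\tau_1]$ and $\lambda=0$ afterwards. Then $\Phi$ is stationary up to time $\tau_1$, so $J(k)=J(0)e^{2(k-\tau_1)}$. The best choice is $\tau_1=k/b$, or $\lambda\equiv0$ when $b=\infty$. It gives
$$W_b(k)\le W_b^{RS}(k):=k\ln\frac{J(0)}{2k}+\Big(1-\frac1b\Big)k^2.\tag{9}$$

**Remark 2.** The derivative of $W_b^{RS}$ is strictly convex. So for every $c$ the RS landscape $W_b^{RS}(k)-(c-c_0)k$ has at most one local maximum. It is also bounded below, so its barrier is finite in units of $N/(4R^2)$.

### 2.2 1-RSB approximation

One step of breaking removes the whole quadratic growth in (9).

**Lemma 1.** *For $k\ge1$, let $\lambda$ equal $2$ on $[0,\frac12)$, $1$ on $[\frac12,k-\frac12)$ and $0$ afterwards. For $b=2$,*
$$\lim_{k\to\infty}\mathcal W_k(\lambda)=-\frac{1-\ln2}2<-\frac17 .$$
*In particular $\limsup_{k\to\infty}W_b(k)<-1/7$ for all $b\in[2,\infty]$.*

*Proof.* Nothing moves on the first interval. After a time $r$ in the second, let $M=e^\Phi$ and $n=e^{-v}M'$. By (4), $n$ is the distribution function of $U-2r+2\sqrt rZ$, where $U$ is independent of $Z$ and has distribution function $e^v/\sqrt{1+e^{2v}}$. Since $\mathbb EU=-\ln2$,
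$$J=\int\frac nM\,dv=2r+\ln2+\int\Big[\mathbf 1_{v>0}-n\Big(1-\frac1M\Big)\Big]dv.$$
We have $\max(1,e^v)\le M\le1+e^v$. As $r\to\infty$, $M\to1+e^v$ and $n\to1$ pointwise, and $\int_0^\infty(1-n)\,dv\to0$. By dominated convergence the last integral tends to $\int[\mathbf 1_{v>0}-(1+e^{-v})^{-1}]\,dv=0$.

The third interval multiplies $J$ by $e$. Taking $r=k-1$,
$$\mathcal W_k(\lambda)=k\ln\frac{2k-2+\ln2+o(1)}{2k}+k+\Big(\frac12-k\Big),$$
which has the stated limit. ∎

## 3. The structure of the retrieval basin

Upper bounds alone cannot produce a well. We need to know that the exact function $W_b$, after its initial rise and fall, rises again.

**Theorem 2.** *For every $b\in[2,\infty]$, the limit $W_b(\infty)=\lim_{k\to\infty}W_b(k)$ exists and is finite. There are arbitrarily large $k$ for which*
$$W_b(k)\le W_b(\infty)-\frac1{1000\,k}.$$

The proof is in Appendix C, and its mechanism is as follows. For large $k$, a good profile is close to $1$ except in two boundary layers. If it were exactly $1$ between two fixed layers, its value would be essentially
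$$k\ln(1-X/k)+\text{const},$$
with $X$ determined by the layers. This increases with $k$ whenever $X\ne0$, and Lemma 1 forces $X>0$.

We do not need to identify the layers. We take a nearly optimal profile of very large length, cut out its middle at a suitable scale, and show that the shorter profile has a strictly smaller value.

**Theorem 3.** *Consider Model G or Model B in the window (2), with $b\in[2,\infty]$. Each statement holds for all even $P$ above a threshold that depends on the parameters in it.*

1. *(Inner state.) If $c\ge1.68$, there is a retrieval state in $(m_2,m_{k_0})$ for some $k_0\in(0,2)$.*
2. *(Outer state.) For every $\Lambda\ge1$ there is $\varepsilon=\varepsilon(b,\Lambda)>0$ with the following property. If $c_0<c<c_0+\varepsilon$, there is also a retrieval state in a band $(m_{k_3},m_{k_1})$ with $2<k_1<k_3$. Every configuration in this band has at least $\Lambda$ times as many wrong neurons as every configuration in the inner band.*
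3. *(Barrier.) If $c>c_0$, there is $\eta=\eta(c)>0$ such that some shell satisfies $F_N(m)\le\frac12-\eta(\ln P)^{-3/2}$ with high probability. For comparison, $\mathcal E(\xi^1)/N\to\frac12$.*

*The numbers $k_0,k_1,k_3$ do not depend on $P$, so both states have magnetization $1-\Theta(1/(P\ln P))$.*

*Proof.* By Proposition 1 and Theorem 1, strict inequalities between finitely many values of $V$ pass to $F_N$ for large $P$. For Model B we use here that $R^2P^{-2}\to0$.

(1) The bounds (8) and (9), with $W_b\le W_2$, give
$$W_b(0+)=0,\qquad W_b(e^{-2})>0.158,\qquad W_b(2)\le2+2\ln(\pi/8)<0.131 .$$
If $1.68\le c\le2$, then $c_0-c<0.0132$, and so $V(e^{-2})>\max\{0,V(2)\}$. If $c>2$, then $V(2)<0$, while $V(k)>0$ for small $k$ by (8). In both cases there are $k_0<k<2$ with $V(k)>\max\{V(k_0),V(2)\}$.

(2) By Theorem 2 there are $3\Lambda<k_1<k_2$ with $W_b(k_1)<W_b(k_2)$. Put
$$\varepsilon=\frac{W_b(k_2)-W_b(k_1)}{k_2-k_1}.$$
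If $0<c-c_0<\varepsilon$, then $V(k_2)>V(k_1)$. Also $V(k)\to-\infty$, so $V(k_3)<V(k_2)$ for some $k_3>k_2$. The ratio of the error counts is at least $(1-o(1))k_1/2>\Lambda$.

(3) Take $k=\delta\sqrt R$ in (7), with $\delta\in(0,1)$ such that $C\delta^2<(c-c_0)/2$. Then $V_P(k)\le-\frac14(c-c_0)\delta\sqrt R$ for large $P$. Divide by $4R^2$. ∎

**Remark 3.** By Remark 2, the RS limit cannot contain both states. Theorem 2 also shows that $V(k)\to-\infty$ for $c>c_0$ and $V(k)\to+\infty$ for $c<c_0$. So the zero-temperature RS capacity marks a true change in the landscape at every $b\ge2$, although by part (1) retrieval survives beyond it.

**Remark 4.** At $b=2$, $\beta F$ is the constrained pressure of the planted Ising $P$-spin glass with covariance $Nq^P$ and inverse temperature $\sqrt{2R/P}$. Up to sign and normalization, this is the planted form of the Franz–Parisi potential [11]. For $c$ and $P$ as in Theorem 3(2), that potential has at least two wells at positive overlap.

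## 4. Ground state analysis: how much storage RSB can add

Let $\gamma_{RS}$ be the largest load at which the zero-temperature RS equation of [1],
$$\bar m=\operatorname{erf}\Big(\tfrac12\sqrt{P/\gamma}\;\bar m^{P-1}\Big),$$
has a positive solution. Let $\gamma_c$ be the supremum of the loads at which Model G has a retrieval state, in any band, at $\beta=\infty$.

**Lemma 2.** *Let $r:(0,\infty)\to(0,1)$ be continuous, with $r(x)=O(x)$ at $0$ and $1-r(x)\sim Ae^{-x}/\sqrt{\pi x}$ at infinity. Then, with $L=\ln P$,*
$$\inf_{x>0}x\,r(x)^{1-P}=L+\tfrac12\ln(L/\pi)+1+\ln A+o(1).$$

*Proof.* The choice $x=\ln(AP\sqrt{L/\pi})$ gives the upper bound.

On a bounded range of $x$ we have $r(x)\le\min(Cx,r_0)$ with $r_0<1$, so $x\,r^{1-P}$ is exponentially large in $P$. Elsewhere we use $x\,r^{1-P}\ge x+(P-1)x(1-r)$. Fix $\delta\in(0,1)$ and let $P$ be large. For $x\le(1-\delta)L$ the right side exceeds $2L$. For $x\ge(1-\delta)L$ it is at least $x+Be^{-x}\ge1+\ln B$, where $B=(1-\delta)AP\sqrt{L/\pi}$. ∎

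**Theorem 4.** *In Model G, for all sufficiently large even $P$,*
$$1+\frac{0.01}{\ln P}\le\frac{\gamma_c}{\gamma_{RS}}\le1+\frac{0.25}{\ln P}.$$
*At loads above the upper bound there is no retrieval state at any temperature.*

*Proof.* With $x=R\bar m^{2P-2}$, the RS equation reads $R=x\,r(x)^{1-P}$ for $r(x)=\operatorname{erf}(\sqrt x)^2$. Lemma 2 with $A=2$ shows that $\gamma_{RS}$ corresponds to $c=c_0+o(1)$. Since $c_0-1.68>0.013$, Theorem 3(1) gives the lower bound.

Now suppose there is a retrieval state at some $(\beta,\gamma)$. We may assume $\beta<\infty$, since $F$ differs from its zero-temperature value by at most $\beta^{-1}\ln2$. Then $F$ has a local maximum at some $m\in(0,1)$.

In the notation of Appendix A, $F(m)=m^P/2+\inf_h\{\mathcal P(h)-hm\}$. Legendre duality at the local maximum gives $\mathcal P'(h)=m$ for $h=\frac P2m^{P-1}$. Put $t=h/\sqrt{\nu'(q_0)}$. By (10) there is a bounded odd function $f$ with
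$$m=\mathbb Ef(t+Z),\qquad q_0=\mathbb Ef(t+Z)^2.$$

We now use the gauge argument of Nishimori [18]. Oddness gives $\mathbb Ef(t+Z)=\mathbb E[f(t+Z)\tanh(t^2+tZ)]$. By Cauchy–Schwarz, with $x=t^2/2$,
$$m^2/q_0\le r(x):=\mathbb E\tanh^2(t^2+tZ).$$
The definitions of $h$ and $t$ give $x=R\,(m^2/q_0)^{P-1}$. Hence $R\ge x\,r(x)^{1-P}$. Finally,
$$1-r(x)=e^{-x}\,\mathbb E\operatorname{sech}(tZ)\sim\frac\pi2\cdot\frac{e^{-x}}{\sqrt{\pi x}}.$$
Lemma 2 with $A=\pi/2$ yields $c\ge c_0-\ln(4/\pi)-o(1)$, and $\ln(4/\pi)<0.25$. ∎

The next statement shows that the error made by stopping at a finite RSB level survives the limit $P\to\infty$. The perturbation follows the idea of Auffinger, Chen and Zeng [4].

**Proposition 2.** *Let $b=\infty$, $k>0$ and $n\in\mathbb N$. The infimum of $\mathcal W_k$ over profiles with at most $n$ jumps is strictly larger than $W_\infty(k)$.*

*Proof.* We first show that this infimum is attained. Along a minimizing sequence $\lambda_i$, the integral $\int\lambda_i\tau\,d\tau$ is bounded because $J\ge1$. So $\lambda_i(\tau)\le C/\tau^2$. Along a subsequence the jump times and values converge, and any diverging value is carried by an interval shrinking to $0$. The limit $\lambda$ is a profile with at most $n$ jumps.

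Restarting (3) from $v_+$ at time $\delta$ can only lower $J(k)$, by (5). The restarted solution depends continuously on the jump times and values, by (4). Letting $i\to\infty$ and then $\delta\to0$ gives $\liminf J_i(k)\ge J(k)$. With Fatou's lemma for the integral term, $\lambda$ is a minimizer.

Let $a$ be the first value of $\lambda$, and raise it to $a+1$ on a short interval $[0,r]$. This adds $r^2$ to the integral term. By (4), uniformly for $|x|\le1$,
$$\Phi(r,2\sqrt r\,x)=2\sqrt r\,\mathbb E(x+Z)_+-2ar\big[\mathcal N(x)-\operatorname{Var}((x+Z)_+)\big]+O(r^{3/2}).$$
The bracket is positive by the strict Gaussian Poincaré inequality. So the change lowers $\Phi(r,\cdot)$ weakly everywhere, and by at least a constant times $r$ on $|v|\le2\sqrt r$.

The rest of the evolution is a finite composition of maps (4) and heat flows. Its derivative with respect to $\Phi(r,\cdot)$ is a tilted Gaussian kernel, bounded below on compact sets uniformly for small $r$. Hence $J(k)$ drops by at least a constant times $r^{3/2}$. For small $r$ this outweighs the cost $r^2$. ∎

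## 5. Conclusions and outlooks

For large $P$, no refinement of the ansatz can improve the RS storage of [1] by more than a factor $1+0.25/\ln P$, and a gain of this order is real. Near that storage, however, the RS description misses both the number of retrieval states and the order of magnitude of the barrier.

Our results are asymptotic. They give no explicit value for the width $\varepsilon$ of the two-state strip, or for the smallest $P$ at which it opens, which may be very large. It remains open whether $W_b$ is eventually increasing, whether the number of states is exactly two, and what the sharp constant in Theorem 4 is.

## Appendix A. Proof of Proposition 1

By a gauge transformation, take $\xi^1=(1,\dots,1)$. Let $H$ be the centered Gaussian process with covariance $N\nu(\sigma\cdot\sigma'/N)$. Assume first that $\beta<\infty$.

**The Gaussian model.** We use two published results.

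- *The Parisi formula* [15, 21]. The quantity $(\beta N)^{-1}\ln\sum_\sigma e^{\beta(H(\sigma)+hNm(\sigma))}$ converges in probability to
$$\mathcal P(h)=\min_\zeta\Big\{\Psi_\zeta(0,h)-\frac12\int_0^1q\nu''\zeta\,dq\Big\}.$$
Here $\zeta(q)=\beta\mu([0,q])$ for a probability measure $\mu$ on $[0,1]$. The functional is $L^1$-continuous in $\zeta$, so step functions give the same infimum.
- *Self-consistency* [16, Proposition 1.1]. For the minimizer, the lowest point $q_0$ of the support of $\mu$ satisfies the second identity in (10) below.

The convex function $\mathcal P$ is touched from above at each $h$ by a smooth function, namely $\Psi_\zeta(0,\cdot)$ plus a constant. It is therefore differentiable. Since $\zeta=0$ below $q_0$,
$$\mathcal P'(h)=\mathbb E\,\partial_x\Psi_\zeta\big(q_0,h+\sqrt{\nu'(q_0)}Z\big),\qquad q_0=\mathbb E\Big[\partial_x\Psi_\zeta\big(q_0,h+\sqrt{\nu'(q_0)}Z\big)^2\Big].\tag{10}$$

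The function $\mathcal P$ is even and $\mathcal P(h)-|h|$ is bounded. So for each $m\in(0,1)$ some $h>0$ has $\mathcal P'(h)=m$, and this $h$ is optimal in (1). By (10), $q_0\ge m^2\ge2m-1$. This proves part 1.

The free energy of $H$ on $\Sigma(m)$ is at most $\mathcal P(h)-hm+o(1)$. Conversely, differentiability of $\mathcal P$ implies that the Gibbs measure in the field $h$ concentrates on $|m(\sigma)-m|\le\delta$, for each $\delta>0$. Some shell in this range thus has free energy at least $\mathcal P(h)-hm-h\delta-o(1)$.

Map that shell into $\Sigma(m)$ by at most $\delta N$ flips. The map is at most $e^{o_\delta(1)N}$-to-one. By a union bound over pairs of configurations, with high probability it changes $H$ by at most $C\sqrt\delta N$. Letting $\delta\to0$, the shell free energy of $Nm(\sigma)^P/2+H(\sigma)$ converges to $F(m)$.

**Universality.** We use Lindeberg's method, as in [8]. Let $X_\mu$ be the contribution of pattern $\mu\ge2$ to $\beta\mathcal E$. Replace the $X_\mu$ one at a time by independent copies of $\beta H/\sqrt{K-1}$.

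For $\varphi\in C_b^3$, consider $G(U)=\varphi\big(N^{-1}\ln\sum_{\Sigma(m)}e^{U(\sigma)}\big)$. Its gradient and Hessian have entrywise $\ell^1$ norm $O(1/N)$. Writing $\langle\cdot\rangle_U$ for the Gibbs average, for $0\le t\le1$ we have
$$|\partial_t^3G(U+tX)|\le\frac CN\langle|X|^3\rangle_{U+tX}\le\frac CN\langle|X|^3e^{2|X|}\rangle_U.$$
The last step uses Jensen's inequality and Chebyshev's association inequality.

The total replacement error is therefore $o(1)$ under two conditions. First, the mismatches of first and second moments, in supremum norm and summed over $\mu$, must be $o(N)$. Second, we need
$$\max_{\sigma\in\Sigma(m)}\mathbb E|X_\mu(\sigma)|^3e^{2|X_\mu(\sigma)|}=O(N^{3-3P/2}),\tag{11}$$
which makes the third-order error $O(N^{1-P/2})$. The Gaussian replacements satisfy (11).

In Model G, $X_\mu(\sigma)$ has the law of $\frac\beta2N^{1-P/2}(Z^2-1)$, and its covariance at overlap $q$ is $\frac{\beta^2}2N^{2-P}q^P$. Both conditions hold.

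In Model B, let $e_P$ be the elementary symmetric polynomial. For $x\in\{\pm1\}^N$ with sum $s$, Newton's identities give
$$P!\,e_P(x)=s^P+O(N^{P-1}),\qquad|P!\,e_P(x)|\le2|s|^P+C_PN^{P/2}.$$
By the first relation, the signal is $Nm(\sigma)^P/2+O(1)$ and the summed covariance is $\beta^2N\nu(q)+O(1)$.

Multiply $X_\mu$ by the indicator of $|\xi^\mu\cdot\xi^1|\le N/P$. With high probability this changes nothing, and the moments change by exponentially small amounts. If $m\ge1-1/P$, then $s=\xi^\mu\cdot\sigma$ satisfies $|s|\le2N/P$ on this event. For $\beta\le P^2$ and $P$ large, the second relation gives $2|X_\mu|\le s^2/(4N)+o(1)$. Then (11) follows from Hoeffding's inequality.

**Low temperature.** Passing from $\beta$ to any larger value, including $\infty$, changes $F_N$ by at most $\beta^{-1}\ln2$. For a fixed step function $\zeta$, the solution $\Psi_\zeta$ decreases to its zero-temperature version as $\beta\to\infty$. So the infimum in (1), restricted as in part 1 or not, decreases to the zero-temperature infimum. This extends parts 1 and 2 to $\beta=\infty$. Comparison with $\beta=P^2$ gives part 3 for all larger $\beta$. ∎

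## Appendix B. Proof of Theorem 1

Let $q_*=2m_k-1$, and restrict (1) to $\zeta$ vanishing below $q_*$. On $[q_*,1]$ change variables by
$$\tau=\frac R2(1-q^{P-1})\in[0,k],\qquad\lambda(\tau)=2\gamma\zeta(q),$$
$$\Psi_\zeta(q,x)=x+\frac12\int_q^1\nu''\zeta+2\gamma\,\Phi(\tau,-x/\gamma).$$
Substitution shows that $\Phi$ solves (3) exactly, and $\lambda$ ranges over all profiles. Put
$$\kappa(\tau)=\tfrac12RP(1-q),\qquad\kappa=\kappa(k)=RP(1-m_k),\qquad s^2=\nu'(q_*)/\gamma^2=2R-4k.$$
For $k$ fixed, or for $1\le k\le\sqrt R$, we have $\kappa(\tau)=\tau(1+O(k/R))$.

Below $q_*$ the Parisi equation is the heat equation. Writing $h=\gamma(s^2+z)$, we get
$$V_P(k)=2R^2(m_k^P-1)+\inf_{z,\lambda}\Big\{\kappa(s^2+z)+2RP\,\mathbb E\Phi(k,sZ-s^2-z)+2\int_0^k\lambda\kappa(\tau)\,d\tau\Big\}.$$
The first term is $-2R\kappa+k^2+O(k^3/R)$, and $\kappa s^2=2R\kappa-4k^2+O(k^3/R)$. Writing out the Gaussian density and using (2),
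$$V_P(k)=\inf_{z,\lambda}\Big\{\kappa z+\rho\,e^{2k-c-z}\!\int\Phi(k,v)\,e^{-v-\frac{(v+z)^2}{2s^2}}dv+2\int_0^k\lambda\kappa(\tau)\,d\tau\Big\}-3k^2+O(k^3/R),\tag{12}$$
where $\rho=\sqrt2R/(s\sqrt{\ln P})\to1$.

**Upper bound.** Drop the Gaussian factor in (12) and choose $z=2k-c+\ln(J(k)/k)$. For fixed $k$ and $\lambda$, the result tends to $\mathcal W_k(\lambda)-(c-c_0)k$.

For $1\le k\le\sqrt R$, use the profile of Lemma 1, whose value is bounded above uniformly in $k$ and $b$. We have $z=O(k)$ by (5). Replacing $\kappa(\tau)$ by $\tau$ then costs $O(k^3/R)$, and replacing $\rho$ by $1$ costs $o(k)$. This proves (7).

**Lower bound.** Fix $k$ and consider near-minimizers in (12). The last two terms in braces are nonnegative, so $z$ is bounded above. If $z\le-2B$, then $\Phi\ge v_+$ shows that the middle term is at least
$$\rho\,e^{2k-c}\,\frac{|z|}2\int_{-B}^0e^{-w-w^2/(2s^2)}\,dw.$$
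For $B$ large and then $P$ large, this exceeds $(\kappa+1)|z|$. Hence $z$ is bounded, and so is $\int\lambda\tau\,d\tau$.

By (5), $e^{-v}\Phi(k,v)$ has an integrable majorant that does not depend on $\lambda$. We may therefore drop the Gaussian factor and replace $\rho,\kappa(\tau)$ by $1,\tau$, with a uniform error $o(1)$. Minimizing over $z$ and $\lambda$ gives $V_P(k)\ge V(k)-o(1)$. ∎

## Appendix C. Proof of Theorem 2

In this appendix $C$ denotes absolute constants, and $W=W_b$.

### C.1 Relaxation of the Burgers front

The slope $u=\Phi'$ solves $\partial_\tau u=2u''-2\lambda(1-2u)u'$, with $u'\ge0$ and $u(v)+u(-v)=1$. The logistic function $f_a(v)=(1+e^{-av})^{-1}$ is stationary for $\lambda\equiv a$, and $u(0,\cdot)=f_b$.

Let $\|\cdot\|$ be the norm of $L^2((-\infty,0),\,2\cosh v\,dv)$. Folding the integral in (6) and completing the square,
$$S=\int_{-\infty}^0\big[e^{-v}u^2+e^v(1-u)^2\big]dv=\frac\pi4+\|u-f_2\|^2.\tag{13}$$
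For $u=f_1$ we have $S=1$.

**Lemma 3.** *Let $u,\tilde u$ be two such solutions, with $\tilde\lambda\ge\lambda$. If $\tilde u\le u$ on $(-\infty,0)$ initially, the same holds at all later times.*

*Proof.* The difference $d=u-\tilde u$ is bounded, vanishes at $v=0$, and satisfies
$$\partial_\tau d=2d''-2\lambda(1-2u)d'+4\lambda\tilde u'd+2(\tilde\lambda-\lambda)(1-2\tilde u)\tilde u'.$$
The last term is nonnegative for $v<0$. By (4), $\tilde u'=O(1+\tau^{-1/2})$, which is integrable in time. The maximum principle gives $d\ge0$. ∎

**Lemma 4.** *If $a\in[1,2]$ and $\lambda\le a$ on $[\tau-r,\tau]$, then*
$$\|(f_a-u(\tau))_+\|\le Ce^{-r/8}.\tag{14}$$
*Moreover, for every profile and every $\tau$,*
$$(1-\lambda S)_+(\tau)\le C\big(|\lambda(\tau/2)-1|+|\lambda(\tau)-1|+e^{-\tau/16}\big).\tag{15}$$

*Proof.* Compare $u$ with the solution started from $\tilde\Phi=v_+$ at time $\tau-r$, with $\tilde\lambda\equiv a$. By (4), its slope at time $\tau$ is
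$$\frac{e^{av}\mathcal N_+}{\mathcal N_-+e^{av}\mathcal N_+}\ge f_a(v)\,\mathcal N_+,\qquad\mathcal N_\pm=\mathcal N\Big(a\sqrt r\pm\frac v{2\sqrt r}\Big).$$
For $v\ge-r$ we have $\mathcal N_+\ge1-e^{-r/8}$. The restriction of $f_a$ to $v<-r$ has norm at most $Ce^{-r/2}$. This proves (14).

For (15), let $\delta=\max\{|\lambda(\tau/2)-1|,|\lambda(\tau)-1|\}$. The claim is trivial if $\delta>1/4$. Otherwise $\lambda\ge1-\delta$ on $[0,\tau]$, so Lemma 3 gives $u(\tau)\le f_{1-\delta}$ on $(-\infty,0)$. Also (14) applies with $a=1+\delta$ and $r=\tau/2$.

The map $a\mapsto f_a$ is Lipschitz in norm on $[3/4,2]$. Hence $\|u(\tau)-f_1\|\le C(\delta+e^{-\tau/16})$, and (13) gives the same bound for $|S-1|$. ∎

### C.2 A local form of the functional

Given a profile, let $y$ be any primitive of $2(1-\lambda)$. It is convex. By (6),
$$j(y):=\tfrac12e^{-y(k)}J(k)=\tfrac12e^{-y(0)}J(0)+\int_0^ke^{-y}\lambda S\,d\tau.$$
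Integration by parts gives $\mathcal W_k(\lambda)=k\ln(j(y)/k)+\int_0^ky$. Define
$$\mathcal I(y)=j(y)-k+\int_0^ky=\int_0^kg(y)\,d\tau-D(y),$$
where
$$g(x)=e^{-x}-1+x,\qquad D(y)=\int_0^ke^{-y}(1-\lambda S)\,d\tau-\tfrac12e^{-y(0)}J(0).$$
Note that $g(x)\ge\frac14\min(x^2,|x|)$.

Minimizing over the additive constant gives $\mathcal W_k(\lambda)=\min_z\mathcal I(y+z)$. From $\ln(1-x)\le-x-x^2/2$ for $0\le x<1$, we also get
$$\mathcal W_k(\lambda)\le\mathcal I(y)-\frac{X^2}{2k}\qquad\text{whenever }X:=k-j(y)=\int_0^ky-\mathcal I(y)\ge0.\tag{16}$$

From now on, normalize $y$ by $\min y=0$ and let $z$ be the optimal constant. For $1\le\ell\le k/4$, put
$$\omega(\ell)=\max_{[\ell,k-\ell]}y.$$
By convexity,
$$y\ge\omega(\ell)\ \text{ on at least one of the intervals }[0,\ell],\ [k-\ell,k].\tag{17}$$
The total variation of $y$ on $[\ell,k-\ell]$ is at most $2\omega(\ell)$. Integrating (15) therefore gives
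$$\int_{2\ell}^{k-2\ell}(1-\lambda S)_+\,d\tau\le C\big(\omega(\ell)+e^{-\ell/8}\big).\tag{18}$$

**Lemma 5.** *If $k$ exceeds an absolute constant and $\mathcal W_k(\lambda)\le0$, then*
$$|z|\le Ck^{-1/2},\qquad\omega(\ell)\le C\ell^{-1/2},\qquad\int_0^k(1-\lambda S)_+\le C,\qquad\mathcal W_k(\lambda)\ge-C.$$

*Proof.* Let $w=y+z$, so that $\min w=z$ and $\mathcal I(w)\le0$. Every convex function on $[0,k]$ satisfies
$$|\min w|\le\frac{10}k\int_0^k|w|.\tag{19}$$
Indeed, the minimum is at most the mean. For the other direction, suppose by symmetry that it is attained at $\tau_0\le k/2$, and average the inequality $w(\tau_0)\ge2w(\tau_0+t)-w(\tau_0+2t)$ over $t\in[0,k/4]$.

We have $\int e^{-w}\lambda=\int e^{-w}+\frac12(e^{-w(k)}-e^{-w(0)})$. Together with $S\ge\pi/4$ and $J(0)\ge1$, this gives
$$0\ge\mathcal I(w)\ge\int_0^k\Big(\frac\pi4e^{-w}+w-1\Big)\ge\int_0^k(|w|-1).$$
So $|z|\le10$ by (19).

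Let $\Theta=\int g(w)$. By (17) and $g(x)\ge x-1$, we have $\omega(\ell)\le11+\Theta/\ell$. By (18),
$$\Theta\le D(w)\le e^{10}\int_0^k(1-\lambda S)_+\le C(\ell+\Theta/\ell).$$
Taking $\ell=2C$ bounds $\Theta$. It then bounds $\int(1-\lambda S)_+$ and $D(w)$ as well, which gives the last two claims.

Since $\Theta\le C$, the lower bound on $g$ gives $\int|w|\le C\sqrt k$, and (19) gives the first claim. Finally, (17) gives $\ell\,g((\omega(\ell)+z)_+)\le C$, which is the second. ∎

### C.3 Cutting out the middle

Fix a large $\ell$. Below, $o(1)$ refers to $k\to\infty$ at fixed $\ell$. By Lemma 1, for large $k$ we can choose a profile, independently of $\ell$, with
$$\mathcal W_k(\lambda)\le\min\{W(k)+1/k,\ -1/7\}.$$

Let $I_1=[0,2\ell]$ and $I_2=[k-2\ell,k]$. Split $D(y)=D_1+D_0+D_2$ into the contributions of $I_1$, the middle interval and $I_2$, with the boundary term included in $D_1$. By Lemma 5, each part is at most $C$. Their sum $e^zD(y+z)$ is nonnegative, so each part is bounded in absolute value.

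We now discard the nonnegative integral of $g$ over the middle, bound $D_0$ by (18), and use $z=o(1)$. This gives
$$\mathcal W_k(\lambda)\ge\int_{I_1\cup I_2}g(y)-D_1-D_2-C\big(\omega(\ell)+e^{-\ell/8}\big)-o(1).\tag{20}$$

Let $\tilde\lambda$ be the profile of length $4\ell$ obtained by joining the restrictions of $\lambda$ to $I_1$ and $I_2$. We identify the two halves of $[0,4\ell]$ with $I_1$ and $I_2$. Put $\eta_1=y(2\ell)$ and $\eta_2=y(k-2\ell)$, so that $0\le\eta_i\le\omega(\ell)\le1$. The function equal to $y-\eta_i$ on $I_i$ is a primitive $\tilde y$ of $2(1-\tilde\lambda)$. We estimate the two terms of $\tilde{\mathcal I}(\tilde y)$.

*The term $g$.* Convexity and $0\le y(k/2)\le\omega(\ell)$ show that the slope of $y$ is at most $o(1)$ on $I_1$ and at least $-o(1)$ on $I_2$. Hence $\tilde y\ge-o(1)$. Since $g$ is superadditive on $[0,\infty)$ and Lipschitz on $[-1,\infty)$,
$$\int_0^{4\ell}g(\tilde y)\le\int_{I_1\cup I_2}g(y)-\frac\ell2(\eta_1^2+\eta_2^2)+o(1).\tag{21}$$

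*The term $D$.* On $I_1$ we have $\tilde S=S$. To treat $I_2$, compare $\tilde u(\tau)$ with $u(\tau+k-4\ell)$ for $0\le\tau\le4\ell$. Monotonicity of $\lambda$ gives $\tilde\lambda(\tau)\ge\lambda(\tau+k-4\ell)$. Initially $f_b\le u(k-4\ell)$ on $(-\infty,0)$, by Lemma 3 if $b<\infty$ and trivially otherwise. So Lemma 3 gives $\tilde u\le u$ on the negative half-line at all times in $I_2$.

Next, $\lambda(3\ell/2)-1\le\omega(\ell)/\ell\le1$. Thus (14) applies to $\tilde u$ at these times, with $a=2$ and $r=\ell/2$. By (13),
$$\tilde S\le S+\|(f_2-\tilde u)_+\|^2\le S+Ce^{-\ell/8}\qquad\text{on }I_2.$$
It follows that
$$\tilde D(\tilde y)\ge e^{\eta_1}D_1+e^{\eta_2}D_2-C\ell e^{-\ell/8}\ge D_1+D_2-C\big(\omega(\ell)+\ell e^{-\ell/8}\big).\tag{22}$$

Combining (20), (21) and (22), we find an absolute constant $C_1$ such that
$$\tilde{\mathcal I}(\tilde y)\le\mathcal W_k(\lambda)-\frac{(2\ell\eta_1)^2+(2\ell\eta_2)^2}{8\ell}+C_1\big(\omega(\ell)+\ell e^{-\ell/8}\big)+o(1).\tag{23}$$
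For $\ell$ large and then $k$ large, Lemma 5 makes the right side at most $-1/8$. So $X=\int\tilde y-\tilde{\mathcal I}(\tilde y)\ge\int\tilde y+\frac18>0$, and (16) yields a further gain $X^2/(8\ell)$.

Define
$$Y(\ell)=\frac18+\int_0^\ell y+\int_{k-\ell}^ky .$$
Then $X+2\ell\eta_1+2\ell\eta_2\ge Y(2\ell)$. By Cauchy–Schwarz, (16) and (23) give
$$W(4\ell)\le W(k)-\frac{Y(2\ell)^2}{24\,\ell}+C_1\big(\omega(\ell)+\ell e^{-\ell/8}\big)+o(1).\tag{24}$$

### C.4 Choice of the scale

By (24) and Lemma 5, $W(4\ell)\le\liminf_{k\to\infty}W(k)+C\ell^{-1/2}$ for every large real $\ell$. Hence $W(\infty)$ exists. It is finite by Lemmas 1 and 5.

It remains to find scales at which the gain in (24) exceeds the error. By (17), $Y(\ell)-Y(\ell/2)\ge\ell\omega(\ell)/2$. Since $Y$ is nondecreasing,
$$\frac{\ell\,\omega(\ell)}{2Y(2\ell)^2}\le\frac1{Y(\ell/2)}-\frac1{Y(\ell)}.$$
Fix an integer $n\ge768\,C_1$ and a large $\ell_0$, and sum over $\ell=2\ell_0,4\ell_0,\dots,2^n\ell_0$. The right side telescopes to at most $8$. So one of these $n$ scales satisfies
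$$C_1\omega(\ell)\le\frac{16\,C_1Y(2\ell)^2}{n\ell}\le\frac{Y(2\ell)^2}{48\,\ell}.$$

Let $k\to\infty$ along a sequence on which the same $\ell$ is selected. As $Y\ge1/8$, (24) gives
$$W(4\ell)\le W(\infty)-\frac1{3072\,\ell}+C_1\ell e^{-\ell/8}\le W(\infty)-\frac1{1000\,(4\ell)}.$$
Since $\ell_0$ is arbitrarily large, Theorem 2 follows. ∎
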